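\documentclass[twocolumn]{revtex4}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Attainment of the Multiple Quantum Chernoff Bound from a Gram Matrix Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that $n$ copies of a finite dimensional quantum system are available
for deciding which of $r$ given states it is in. Nussbaum showed that the
multiple quantum Chernoff bound, the smallest Chernoff distance between two of
the states, is an attainable error exponent if one pair is at least six times
closer than any other. Li later removed this condition. We give a short and
self-contained proof, also without the condition. A single identity between
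Gram matrices merges arbitrary tests between pairs into one measurement, whose
error probability obeys the classical union bound up to a factor $4$.
\end{abstract}
\maketitle

\section{Introduction and main result}

Let $\Sigma=\{\rho_1,\ldots,\rho_r\}$, $r\geq2$, be density matrices on
$\mathbb{C}^d$, and suppose we are given $n$ copies of one of them, each $\rho_j$
being equally likely. A \textsl{quantum detector} for
$\Sigma^{\otimes n}=\{\rho_1^{\otimes n},\ldots,\rho_r^{\otimes n}\}$ is a
POVM $E=\{E_1,\ldots,E_r\}$, a family of positive operators on
$(\mathbb{C}^d)^{\otimes n}$ with sum $\one$. It names the wrong state with
probability
\[
\Err_n(E)=\frac1r\sum_{j=1}^r\tr\left[\rho_j^{\otimes n}(\one-E_j)\right].
\]
The \textsl{error exponent} of a sequence of detectors $E_{(n)}$ is the limit
of $-\frac1n\log\Err_n(E_{(n)})$, when there is one. We use the conventions
$-\log0=\infty$ and $e^{-\infty}=0$.

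For two states $\rho_i,\rho_j$, the best error exponent is their
\textsl{quantum Chernoff distance} \cite{Audenaert}, \cite{NSz},
\begin{equation}
\xi_{ij}:=-\log\inf_{0\leq s\leq1}\tr\left[\rho_i^{1-s}\rho_j^s\right].
\label{chernoff}
\end{equation}
For $r$ states, the \textsl{multiple quantum Chernoff bound} (MQCB) is
\[
\xi_{QCB}(\Sigma):=\min_{i<j}\xi_{ij}.
\]
Nussbaum and Szko\l a \cite{NSz2} showed that it cannot be exceeded.

\begin{proposition}
\label{prop:converse}
Every sequence of detectors $E_{(n)}$ for $\Sigma^{\otimes n}$ satisfies
\[
\limsup_{n\to\infty}-\frac1n\log\Err_n(E_{(n)})\leq\xi_{QCB}(\Sigma).
\]
\end{proposition}

The same authors attained the MQCB for pure states \cite{NSz2}, and one third
of it in general \cite{mult}. Combining the latter result with the binary case,
Nussbaum \cite{Nussbaum} proved that the MQCB is attained whenever some pair
$i<j$ satisfies
\begin{equation}
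\xi_{ij}\leq\tfrac16\min\{\xi_{kl}:k<l,\ (k,l)\neq(i,j)\}.
\label{gap}
\end{equation}
Audenaert and Mosonyi \cite{AM} improved both $1/3$ and $1/6$ to $1/2$.

Attainability for every $\Sigma$ is due to Li \cite{Li}, who trims the
eigenspaces of the $\rho_i^{\otimes n}$ until they are nearly orthogonal,
orthogonalizes them, and counts types. Two shorter proofs appeared in 2026.
Cheng and Liu \cite{CL} test all the eigenvectors in succession and control
the accumulated disturbance by Gao's quantum union bound \cite{Gao},
\cite{OV}. Lee and Lami \cite{LL} analyze the pretty good measurement through
an inequality between the quantum Hellinger distance and the Bures
$\chi^2$-divergence. They derive that inequality from the positivity of an
inverse Lyapunov map and a scalar estimate, each proved by an integral
representation.

This note gives a proof that needs none of these tools, nor the binary case.
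It rests on the fact that two families of vectors with the same inner products
differ by a unitary $U$. The only estimates are $\|\one-U\|\leq2$ and
$\min(a,b)\leq a^{1-s}b^s$.

\medskip
\textbf{Theorem. }\emph{For every $\Sigma$ there are detectors $E_{(n)}$ for
$\Sigma^{\otimes n}$, $n\geq1$, such that}
\begin{equation}
\Err_n(E_{(n)})\leq2(r-1)\,e^{-n\xi_{QCB}(\Sigma)}
\label{finite-n}
\end{equation}
\emph{and consequently}
\begin{equation}
\lim_{n\to\infty}-\frac1n\log\Err_n(E_{(n)})=\xi_{QCB}(\Sigma).
\label{attain}
\end{equation}

The theorem of \cite{Nussbaum} is the case where (\ref{gap}) holds. Our
contribution is the proof, and in particular the Lemma below, which we have
not seen elsewhere. The bound (\ref{finite-n}) itself, like
Proposition~\ref{prop:pairs}, already follows from Theorem~3.1 of \cite{CL}.

Several ingredients have precedents. Comparing the eigenvalues of two states,
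and the resulting sum of minima in (\ref{minima}), go back to \cite{NSz} and
are central to \cite{mult}, \cite{Li}, \cite{CL}. Block Gram matrices, and the
splitting of an off-diagonal block by a binary test, occur in \cite{LL}.
Obtaining a measurement from equal Gram matrices on a larger space is a
standard device (see e.g.\ \cite{DG}). Sen \cite{Sen} adjoins orthogonal copies
of the Hilbert space, in a different construction, to combine noncommuting
tests.

\section{Proof of the Theorem}

We bound the error probability by a sum over pairs.

\begin{proposition}
\label{prop:pairs}
For each $n\geq1$ there is a detector $E_{(n)}$ for $\Sigma^{\otimes n}$ with
\begin{equation}
\Err_n(E_{(n)})\leq\frac4r\sum_{i<j}e^{-n\xi_{ij}}.
\label{pairs}
\end{equation}
\end{proposition}

As there are $r(r-1)/2$ pairs, this gives (\ref{finite-n}), and
Proposition~\ref{prop:converse} then gives (\ref{attain}). (The converse only
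serves to make the limit exist. Alternatively, replace the decision by a
uniform guess with probability $\varepsilon_n=e^{-n\xi_{QCB}(\Sigma)}$. The
error probability then lies between $\varepsilon_n/2$ and $2r\varepsilon_n$,
so the modified detectors satisfy (\ref{attain}).)

To prove Proposition~\ref{prop:pairs}, we first leave the states aside and
build a POVM from pairwise data. Let $T_{ij}$, $1\leq i,j\leq r$, be any
operators on a finite dimensional Hilbert space $\mathcal{H}$ such that
\begin{equation}
T_{jj}=0,\qquad T_{ij}+T_{ji}^*=\one\quad(i\neq j).
\label{split}
\end{equation}
The guiding example is a binary test $\{T_{ij},T_{ji}\}$ for each pair, with
$T_{ij}$ the outcome ``$i$ beats $j$''. Classically one would select a
hypothesis that wins all its comparisons, so that $j$ is rejected only if some
$i$ beats it. The following construction imitates this rule.

Let $\mathcal{K}$ be the direct sum of $r+1$ copies of $\mathcal{H}$, numbered
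$0,\ldots,r$, and let $V_i:\mathcal{H}\to\mathcal{K}$ be the inclusion of copy
$i$, so that $V_i^*V_j=\delta_{ij}\one$. Put
\[
B_j:=\sum_{i=1}^rV_iT_{ij},\qquad j=1,\ldots,r.
\]
For $1\leq i,j\leq r$ we have $V_i^*B_j=T_{ij}$ and $V_0^*B_j=0$. Hence
(\ref{split}) yields
\begin{align}
(V_i+B_i)^*(V_j+B_j)&=\delta_{ij}\one+T_{ij}+T_{ji}^*+B_i^*B_j\nonumber\\
&=\one+B_i^*B_j\nonumber\\
&=(V_0+B_i)^*(V_0+B_j).
\label{gram}
\end{align}
By this equality of Gram matrices, the assignment
\[
\sum_{j=1}^r(V_0+B_j)x_j\ \longmapsto\ \sum_{j=1}^r(V_j+B_j)x_j,
\qquad x_j\in\mathcal{H},
\]
preserves norms. It is therefore a well defined linear isometry between two
subspaces of $\mathcal{K}$, and extends to a unitary $U$ on $\mathcal{K}$.
Since $U(V_0+B_j)=V_j+B_j$, the single isometry $W:=UV_0$ satisfies
\begin{equation}
W=V_j+(\one-U)B_j\quad\text{for all }j=1,\ldots,r.
\label{key}
\end{equation}
The detector applies $W$ and observes the number of the copy, reading $0$ as
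$1$. Formally, let $\Pi_j$ project onto copy $j$ for $j\geq2$, let $\Pi_1$
project onto the sum of copies $0$ and $1$, and set
\[
E_j:=W^*\Pi_jW,\qquad j=1,\ldots,r.
\]
These operators are positive and add up to $W^*W=\one$.

\medskip
\textbf{Lemma. }\emph{For any operators $T_{ij}$ satisfying (\ref{split}), the
POVM $E$ just constructed obeys}
\begin{equation}
\one-E_j\leq4\sum_{i\neq j}T_{ij}^*T_{ij},\qquad j=1,\ldots,r.
\label{union}
\end{equation}

\begin{proof}
Let $x\in\mathcal{H}$. By (\ref{key}) and $(\one-\Pi_j)V_j=0$,
\begin{align*}
\langle x,(\one-E_j)x\rangle&=\|(\one-\Pi_j)Wx\|^2\\
&=\|(\one-\Pi_j)(\one-U)B_jx\|^2\\
&\leq4\|B_jx\|^2=4\sum_{i\neq j}\|T_{ij}x\|^2,
\end{align*}
which is (\ref{union}).
\end{proof}

\medskip
It remains to choose the $T_{ij}$ on $\mathcal{H}=(\mathbb{C}^d)^{\otimes n}$.
For a pair $i<j$, write the spectral decompositions
\[
\rho_i^{\otimes n}=\sum_a aP_a,\qquad\rho_j^{\otimes n}=\sum_b bQ_b,
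\]
where $a$ and $b$ run over the distinct eigenvalues, including zero if it
occurs. Define
\[
T_{ij}:=\sum_{a\geq b}P_aQ_b,\qquad T_{ji}:=\sum_{a<b}Q_bP_a.
\]
Then $T_{ij}+T_{ji}^*=\sum_{a,b}P_aQ_b=\one$, as (\ref{split}) requires. The
trace $\tr[P_aQ_b\,\rho_j^{\otimes n}Q_{b'}P_{a'}]$ equals $b\,\tr[P_aQ_b]$ if
$(a,b)=(a',b')$ and vanishes otherwise. This gives the first of the following
identities, and the second is obtained in the same way:
\begin{align*}
\tr\left[T_{ij}\rho_j^{\otimes n}T_{ij}^*\right]&=\sum_{a\geq b}b\,\tr[P_aQ_b],\\
\tr\left[T_{ji}\rho_i^{\otimes n}T_{ji}^*\right]&=\sum_{a<b}a\,\tr[P_aQ_b].
\end{align*}
As $\tr[P_aQ_b]\geq0$, their sum satisfies, for all $s\in[0,1]$,
\begin{align}
\sum_{a,b}\min(a,b)\,\tr[P_aQ_b]&\leq\sum_{a,b}a^{1-s}b^s\,\tr[P_aQ_b]\nonumber\\
&=\left(\tr\left[\rho_i^{1-s}\rho_j^s\right]\right)^n,
\label{minima}
\end{align}
and so is at most $e^{-n\xi_{ij}}$ by (\ref{chernoff}). Let $E_{(n)}$ be the
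POVM built from these $T_{ij}$. Taking the trace of (\ref{union}) against
$\rho_j^{\otimes n}$, summing over $j$ and grouping the terms by pairs, we get
\begin{align*}
r\,\Err_n(E_{(n)})&\leq4\sum_{j=1}^r\sum_{i\neq j}
\tr\left[T_{ij}\rho_j^{\otimes n}T_{ij}^*\right]\\
&\leq4\sum_{i<j}e^{-n\xi_{ij}}.
\end{align*}
This proves (\ref{pairs}), and with it the Theorem.

\section{Conclusions}

The whole passage from two hypotheses to $r$ lies in the identity
(\ref{gram}), in which no state appears. If each $\{T_{ij},T_{ji}\}$ is a
binary POVM, then $T_{ij}^2\leq T_{ij}$ and the Lemma gives
\[
\one-E_j\leq4\sum_{i\neq j}T_{ij}.
\]
Up to the factor $4$ this is the classical union bound, although the tests
need not commute. Being an operator inequality, it bounds each of the $r$
error probabilities separately and for all states at once, so it applies to
composite hypotheses as well.

Taking optimal binary tests shows that, for any priors $p_j$, the minimum
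error probability is at most four times the sum of the minimum errors for the
weighted pairs $\{p_i\rho_i,p_j\rho_j\}$. A bound of this form was conjectured
in \cite{AM}, and proved with constant $8$ in \cite{CL} and with constant $4$
in \cite{LL}. Lee and Lami obtain it for the pretty good measurement itself,
which our argument does not address. They also show that no smaller constant
works for all $r$, so the same is true of the constant in the Lemma.

\end{document}
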